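# Online Multi-Class Selection under Arbitrary Constraints with Optimal Group Fairness Guarantee

Claude

*Autonomous unpublished manuscript*

## Abstract

We study online selection in which arriving agents belong to overlapping groups and the allocation must satisfy an arbitrary downward-closed constraint. Earlier guarantees for this model concern a single resource. For every finite constraint $\mathcal F$, we show that the best achievable proportional fairness is $(1+o(1))\,\kappa(\mathcal F)\ln(d\theta)$ as $d\theta\to\infty$, provided the number of groups grows faster than $\ln^2(d\theta)$. Here $d$ bounds the number of labels of an agent, $\theta$ is the range of values, and $\kappa(\mathcal F)$ is the competitive ratio of a welfare problem that has no groups and whose optimal value is announced in advance. The proof consists of black-box reductions in both directions. All allocations are integral, and the lower bound holds even for the core. As consequences, we obtain tight bounds for matroids and combinatorial auctions.

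## 1 Introduction

In online selection, agents arrive one at a time and compete for resources that are fixed in advance. Since any agent may be followed by many others, fairness is usually asked for groups rather than individuals. Zargari, Nekouyan, Hallett, Sun and Tan [ZNH+25] formalized this as *online multi-class selection* (OMcS). There are $B$ identical units, values lie in $[1,\theta]$, and each agent belongs to one or more of $K$ groups. Their randomized algorithm is $\frac{K+1}{2}(1+\ln\theta)$-proportionally fair. They ask whether the theory extends to multi-resource settings such as combinatorial auctions.

Two obstacles stand in the way. First, their algorithm reserves capacity for each group and each pair of groups, and with many resources one does not know which reservations will be needed. Second, their lossless rounding is specific to a single inventory.

This paper answers the question for all constraints at once. Rather than designing an algorithm for each constraint, we identify the property of a constraint that determines how fair an online algorithm can be.

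### 1.1 Our Contributions

Let each agent carry at most $d\le K$ labels, and let $\beta^*$ be the optimal proportional fairness under the constraint $\mathcal F$. Our main result (Theorem 4.2) is

$$\beta^*=(1+o(1))\cdot\kappa(\mathcal F)\cdot\ln(d\theta).$$

The first factor depends only on the constraint, and the second only on the agents. For set systems of rank $r$ with single-minded agents, the error term is uniform over all constraints:

$$\beta^*=\kappa(\mathcal F)\cdot\big(\ln(d\theta)\pm O(\log r+\log\log(d\theta))\big).$$

For the upper bound, we turn any welfare algorithm into a fair one, with no relaxation or rounding (Theorems 3.1 and 3.2). The main new idea is the converse (Theorem 4.1). From any $\beta$-fair algorithm we build a welfare algorithm whose ratio is *smaller* than $\beta$ by a factor of about $\ln(d\theta)$. Fairness therefore multiplies the difficulty of every constraint by this factor.

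With $m$ resources, the optimal guarantee is $\Theta(\log m\cdot\log(md\theta))$ for matroids, for XOS auctions, and for general auctions with logarithmic supply (Theorem 5.1). For general auctions with constant supply $B$ and large $d\theta$, it is $\Theta(m^{1/(B+1)}\log(d\theta))$.

### 1.2 Related Work

**Group fairness with one resource.** Zargari et al. [ZNST25] solved the fractional problem for disjoint groups, and [ZNH+25] added overlap and integrality. Banerjee et al. [BGH+23] studied online public goods under a single budget. For binary values and a unit budget they proved a $\Theta(\log K)$ bound, which corresponds to $B=\theta=1$ in OMcS. Their lower bound raises all utilities level by level, as does that of Do et al. [DHLS22] for online committees. We use the same idea, but embed an arbitrary online problem across the levels.

**Online fair allocation.** Weighting agents by inverse utility and bounding the result by a logarithmic potential is an established method [ABJ10, BGH+23, HLSW23]. Lemma A.1 is a version of it. Polylogarithmic guarantees for max-min-type fairness in online routing appear in [GMP01, BN06]. Recent papers consider other fairness criteria [AJS+26, BS26, EFLM26]. We know of no earlier characterization that covers all constraints.

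**Online welfare maximization and rounding.** Our estimates of welfare ratios in Section 5 use known tools: random thresholds [EFKT01], exponential prices [AAP93, BGN03], uniform item prices [DNS06], and the adversaries of [ANR95, HIMT02]. The exponent $1/(B+1)$ appears in [KV12]. A single shared random seed, as in our Algorithm 2, is used for rounding in [NSBT25].

## 2 Problem Formulation and Preliminaries

### 2.1 Constrained OMcS: Problem Statement and Assumptions

A *constraint* consists of a finite nonempty set $E$ of *options* and a finite downward-closed family $\mathcal F\subseteq\mathbb Z_{\ge0}^E$ containing all unit vectors. We view its members as multisets of options. We use three parameters:

- $r$ is the largest size of a feasible multiset.
- $b$ is the largest integer such that every multiset of size $b$ is feasible.
- $\rho=r/b$.

Agent $t$ reveals a label set $\mathcal J_t\subseteq[K]$ with $1\le|\mathcal J_t|\le d$, and a valuation $v_t:E\to\mathbb R_{\ge0}$ with $\max_e v_t(e)\in[1,\theta]$. Valuations come from a class $\mathcal V$ closed under positive scaling. A valuation is *single-minded* if it is positive on exactly one option.

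The seller irrevocably assigns $x_t\in E\cup\{\varnothing\}$, where $v_t(\varnothing)=0$, and must keep the multiset of assigned options feasible. The seller knows $\mathcal F,\mathcal V,K,d,\theta$, but not the number of agents. The instance is fixed before the seller's random choices.

OMcS with a common value range is the case $|E|=1$, $\mathcal F=\{0,\dots,B\}$ and $d=K$, where $\rho=1$. In a *combinatorial auction*, the options are the nonempty bundles of $m$ items and each item has $B$ copies, so $\rho=m$.

### 2.2 Efficiency and Fairness Metrics

**Fairness metrics.** As in [ZNH+25], random allocations are evaluated in expectation: $U_j(\mathbf x)=\mathbb E\sum_{t:\,j\in\mathcal J_t}v_t(x_t)$. We set $0/0=0$ and $a/0=\infty$ for $a>0$.

**Definition 1 (Proportional fairness and the core).** Let $\beta\ge1$. An allocation $\mathbf x$ is *$\beta$-PF* if $\frac1K\sum_j U_j(\mathbf w)/U_j(\mathbf x)\le\beta$ for all feasible $\mathbf w$. It is in the *$\beta$-core* if there is no nonempty $C\subseteq[K]$ and random feasible $\mathbf w$ with $\frac{|C|}{K}U_j(\mathbf w)>\beta U_j(\mathbf x)$ for all $j\in C$.

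Summing over $j\in C$ shows that a $\beta$-PF allocation is in the $\beta$-core. An algorithm has either property if it has it on every instance. Let $\beta^*$ be the infimum of those $\beta$ for which a $\beta$-PF online algorithm exists.

**Efficiency metrics.** The next two notions involve no groups and no bounds on values.

**Definition 2 (Target algorithm).** For $\alpha\ge1$, an online algorithm for $(\mathcal F,\mathcal V)$ is an *$\alpha$-target algorithm* if its expected welfare $\mathbb E\sum_t v_t(x_t)$ is at least $1/\alpha$ whenever the offline optimum is at least $1$.

**Definition 3 (The offer game).** Offers $(e,p)\in E\times\mathbb R_{\ge0}$ arrive online. At each offer, a player takes any number of copies of $e$ and earns $p$ per copy. The multiset of all copies taken must be feasible. We write $\kappa(\mathcal F)$ for the infimum of those $\alpha$ for which some randomized player earns at least $1/\alpha$ in expectation whenever the offline optimum is at least $1$.

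By scaling, the target $1$ can be replaced by any $W>0$. Equivalently, $\kappa(\mathcal F)$ is the competitive ratio when the optimum is announced exactly. Indeed, a player can lower the first offer at which the optimum reaches the target, so that the two are equal, and ignore later offers. Taking $b$ copies at the first offer with $p\ge1/r$ shows that $1\le\kappa(\mathcal F)\le\rho$.

Throughout, we write

$$L=\ln(d\theta),\qquad \Gamma(\alpha)=\alpha\,(z+\ln 2z)\quad\text{with }z=1+\ln(\alpha d\theta\rho).$$

Since $\ln 2z<z$, the number $\gamma=\Gamma(\alpha)$ satisfies

$$\gamma>\alpha\big(1+\ln(\gamma d\theta\rho)\big).\tag{1}$$

## 3 Constrained OMcS with $\beta$-Proportional Fairness

Both algorithms in this section track expected utilities. Let $y_t=\mathbb E\,v_t(x_t)$, and let $U_j^t$ be the expected utility of group $j$ after $t$ agents. Define the *priority*

$$P_t(y)=\sum_{j\in\mathcal J_t}\frac1{U_j^{t-1}+y}.$$

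These expectations are over all random choices, so they are deterministic functions of the input seen so far.

### 3.1 Warm Up: A Black-Box Set-Aside Algorithm

The first algorithm multiplies each valuation by the agent's priority and passes it to a target algorithm $\mathcal A$. The priority depends on what $\mathcal A$ then does, and this response may be discontinuous. We resolve the circularity by mixing two adjacent multipliers.

**Algorithm 1 (Reweight).** Set $\gamma=\Gamma(\alpha)$, $W=K\gamma$ and $\Lambda=W/b$. Fix a small $\eta>0$ that divides $\Lambda$. Simulate $\mathcal A$ with target $W$, with $y_t$ and $P_t$ referring to the simulated allocation. For agent $t$:

1. For each $\lambda\in\{\eta,2\eta,\dots,\Lambda\}$, let $Y_t(\lambda)$ be the expected $v_t$-value of the option that $\mathcal A$ would assign if given $\lambda v_t$ next. Call $\lambda$ *sufficient* if $P_t(Y_t(\lambda))\le\lambda-\eta$.
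2. If no $\lambda$ is sufficient, call the agent *heavy* and set $\lambda_t=\Lambda$.
3. Otherwise take the smallest sufficient $\lambda$. Draw $\lambda_t\in\{\lambda-\eta,\lambda\}$ with a fresh coin, biased so that $\lambda-2\eta<P_t(y_t)\le\lambda-\eta$.
4. Give $\lambda_tv_t$ to $\mathcal A$.

One initial coin selects the output. With probability $1-\sigma$, follow the simulation. With probability $\sigma$, serve only the heavy agents, each with a best option. Here $\sigma=0$ if $b=1$, and $\sigma=1/(1+\sqrt\gamma)$ otherwise.

**Theorem 3.1 (From welfare to fairness).** *Given an $\alpha$-target algorithm for $(\mathcal F,\mathcal V)$, Algorithm 1 with small enough $\eta$ is feasible and $(1+\sqrt{\Gamma(\alpha)})^2$-PF. If $b=1$, it is $\Gamma(\alpha)$-PF.*

The proof is in Appendix A.2. In OMcS, accepting values of at least $1/(2B)$ is a 2-target algorithm. Hence the guarantee is already $O(1+\log(K\theta))$ for every $B$.

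### 3.2 Asymptotically Optimal Algorithm for Every Constraint

The best target ratio can exceed $\kappa(\mathcal F)$, because an agent accepts only one option while an offer can be taken many times. Our second algorithm closes this gap. It shows artificial offers to a player, holds the copies taken as stock, and hands them out one at a time. The expected stock is kept small, so little is wasted.

**Algorithm 2 (Restock).** Fix $\alpha>\kappa(\mathcal F)$ and $\varepsilon\in(0,1)$, and set

$$\gamma=\Gamma\Big(\frac{\alpha}{1-\varepsilon}\Big),\quad W=K\gamma,\quad\Lambda=\frac Wb,\quad N=\Big\lceil\frac\rho\varepsilon\Big\rceil,\quad\delta=\frac{\varepsilon}{\alpha|E|N}.$$

Let $\mathcal A$ be a player with ratio $\alpha$ and target $W$. Draw an independent uniform seed $\xi\in(0,1]$.

A *type* is an offer $(e,p)$ with $p\in\{\Lambda/N,2\Lambda/N,\dots,\Lambda\}$. Each type has a stock and a pointer in $[0,1]$, both initially $0$. When the pointer reaches $\xi$, the offer is shown to $\mathcal A$ and the copies taken enter the stock. To *restock* a type, advance its pointer until the expected stock equals $\delta$ or the pointer equals $1$. A type with pointer $1$ is *exhausted*.

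First restock every type. Then, for agent $t$:

1. For each $e$, let $\pi(e)$ be the smallest $p$ such that $(e,p)$ is not exhausted.
2. Choose $e_t$ maximizing $v_t(e)/\pi(e)$, and set $\lambda_t=\pi(e_t)/v_t(e_t)$.
3. Let $\chi_t$ be the smallest $\chi\in[0,\delta/r]$ with $P_t(\chi v_t(e_t))\le\lambda_t$. If there is none, call the agent *saturated* and set $\chi_t=\delta/r$.
4. With overall probability $\chi_t$, give the agent a copy from the stock of $(e_t,\pi(e_t))$. Then restock this type.

**Theorem 3.2 (From the offer game to fairness).** *For every constraint and every valuation class, Algorithm 2 is well defined, feasible, and $\beta$-PF with*

$$\beta=(1+\varepsilon)\,\Gamma\Big(\frac{\alpha}{1-\varepsilon}\Big)+\frac{\alpha|E|rN^2}{\varepsilon}.$$

The proof is in Appendix A.3. The second term does not depend on $K$, $d$ or $\theta$.

## 4 A Matching Lower Bound for Every Constraint

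We do not construct hard instances for individual constraints. Instead, we use a fair algorithm to play the offer game.

Each offer is translated into a batch of agents. Their values and label sets encode the offer's price relative to a current utility level. Once almost all groups have risen above that level, we retire a few of those left behind and move to the next level. Retired groups never appear again, so they remain poor, and they can claim every offer completed at their level.

If the offers reach the target, the retired groups of all levels together form a blocking coalition. The fair algorithm can avoid this only by lifting almost all groups through every level first. Doing so earns the player about $KL$.

**Theorem 4.1 (From fairness to the offer game).** *Let $L\ge1$, let $q\ge2$ be an integer, and let $K\ge2q^4L^2$. For every constraint $\mathcal F$, if an online algorithm is in the $\beta$-core on all instances with single-minded agents, then*

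$$\beta\ge\Big(1-\frac1q\Big)^6\kappa(\mathcal F)\,\big(L-\ln(4q^6L^2\rho)\big).$$

Together with Section 3, this gives our main result.

**Theorem 4.2 (Optimal group fairness).**

*(i) Fix any constraint $\mathcal F$ and any class $\mathcal V$ containing the single-minded valuations. As $L\to\infty$ and $K/L^2\to\infty$,*

$$\beta^*/L\to\kappa(\mathcal F).$$

*(ii) Let $\mathcal F\subseteq\{0,1\}^E$, let the agents be single-minded, and let $L\ge2$ and $K\ge32L^6$. Then, with an absolute implied constant,*

$$\big|\beta^*/\kappa(\mathcal F)-L\big|=O(\log r+\log L).$$

*Both statements also hold for the optimal core guarantee.*

The proofs are in Appendix B. By part (i), arbitrary valuations are asymptotically no harder than single-minded ones. Also, overlap and value uncertainty enter only through the product $d\theta$. Some lower bound on $K$ is necessary, as the next section shows.

## 5 Tight Guarantees for Multi-Resource Selection

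We call $\{0,\dots,B\}^m$ the constraint of *$m$ separate resources*. A valuation on bundles is *XOS* if it is a maximum of nonnegative additive functions. This class includes unit-demand and monotone submodular valuations.

**Theorem 5.1 (Matroids and combinatorial auctions).** *There is an absolute constant $c$ such that the following hold for $m\ge3$ and $K\ge c\ln^2(md\theta)$.*

*(i) For $m$ separate resources, and for every loopless matroid of rank $m$, we have $\kappa=\ln m\pm O(\log\log m)$.*

*(ii) We have $\beta^*=\Theta(\log m\cdot\log(md\theta))$ in each of these settings:*

- *any loopless matroid of rank $m$, with single-minded agents;*
- *combinatorial auctions with XOS valuations and any supply $B$;*
- *combinatorial auctions with arbitrary valuations and $B\ge\ln m$.*

*(iii) For combinatorial auctions with arbitrary valuations, fixed $B$, and $d\theta\ge m^c$, we have $\beta^*=\Theta_B(m^{1/(B+1)}\log(d\theta))$.*

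When $d\theta$ is small, part (ii) relies on a separate lower bound.

**Theorem 5.2 (Unit values and disjoint groups).** *Consider $m$ separate resources with single-minded agents and $d=\theta=1$. For every integer $n\ge1$ with $m\ge2^{2n+1}$ and $K\ge2n^2$, we have $\beta^*\ge n^2/8$.*

Both proofs are in Appendix C. Separate resources with single-minded agents show how fairness differs from efficiency. Welfare, which is the case $K=1$, has ratio $1+\ln\theta$ for every $m$, since each resource can be handled on its own [ZNH+25]. Fairness for disjoint groups on one resource also has ratio $1+\ln\theta$ [ZNST25, ZNH+25]. With many resources and many groups, the ratio for large $\theta$ is about $\ln m\cdot\ln\theta$.

## 6 Conclusion and Future Work

We determined the asymptotically optimal proportional fairness for every finite downward-closed constraint. It equals a welfare ratio of the constraint times $\ln(d\theta)$.

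Our guarantees concern expected utilities. The reductions use exact expectations, and we make no claim about their running time. It remains open to find an analogous characterization for realized utilities, for Nash welfare, or for a constant number of groups.

## A Section 3 Proofs

### A.1 A Potential Lemma

For a set $A$ of agents, let $\mathbf w^A$ be the restriction of $\mathbf w$ to $A$.

**Lemma A.1.** *Let $\mathbf x$ be a random feasible allocation and $\mathbf w$ a feasible allocation. Let $\gamma\ge1$ and $\Lambda=K\gamma/b$.*

*(a) $\sum_t\min\{\Lambda,P_t(y_t)\}\,y_t\le K(1+\ln(\gamma d\theta\rho))$.*

*(b) If $P_t(y_t)<\infty$ for all $t\in A$, then $\sum_jU_j(\mathbf w^A)/U_j(\mathbf x)\le\sum_{t\in A}P_t(y_t)v_t(w_t)$.*

*(c) If $\sigma>0$ and $y_t\ge\sigma\max_ev_t(e)$ for all $t\in A$, then $\sum_jU_j(\mathbf w^A)/U_j(\mathbf x)\le K/\sigma$.*

*Proof.* Let $\phi(u)=\int_0^u\min\{\Lambda,1/a\}\,da$. This function is increasing and concave, and it equals $1+\ln(\Lambda u)$ for $u\ge1/\Lambda$. For each $t$,

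$$\min\{\Lambda,P_t(y_t)\}\,y_t\le\sum_{j\in\mathcal J_t}\min\{\Lambda,1/U_j^t\}\,y_t\le\sum_j\big(\phi(U_j^t)-\phi(U_j^{t-1})\big).$$

At most $r$ agents are served, so $\sum_jU_j(\mathbf x)\le dr\theta$. Summing over $t$ and applying Jensen's inequality bounds the total by $K\phi(dr\theta/K)=K(1+\ln(\gamma d\theta\rho))$. This proves (a).

Part (b) follows from $U_j(\mathbf x)\ge U_j^t$ by exchanging the sums. Part (c) follows from $U_j(\mathbf x)\ge\sigma U_j(\mathbf w^A)$. ∎

### A.2 Proof of Theorem 3.1

**The coin exists.** Since $P_t>0$, the multiplier $\eta$ is not sufficient. So the smallest sufficient $\lambda$ satisfies

$$P_t(Y_t(\lambda))\le\lambda-\eta\quad\text{and}\quad P_t(Y_t(\lambda-\eta))>\lambda-2\eta.$$

As the bias varies, $y_t$ moves linearly between $Y_t(\lambda-\eta)$ and $Y_t(\lambda)$. The function $P_t$ is continuous with values in $(0,\infty]$, so some bias puts $P_t(y_t)$ in $(\lambda-2\eta,\lambda-\eta]$.

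**The target is not always reached.** In every outcome of the coins, $\lambda_t\le\min\{\Lambda,P_t(y_t)\}+2\eta$. For heavy agents, this holds because $\Lambda$ is not sufficient. By Lemma A.1(a), the expected welfare of $\mathcal A$ on the scaled valuations is at most

$$K(1+\ln(\gamma d\theta\rho))+2\eta r\theta.$$

By (1), we can fix $\eta$, independently of the instance, so that this is less than $W/\alpha$.

The biases are deterministic, so the sequence $(\lambda_t)$ is independent of the randomness of $\mathcal A$. The guarantee of $\mathcal A$ therefore applies conditionally on this sequence. Hence there is an outcome $(\lambda_t)$ for which

$$\sum_t\lambda_tv_t(w_t)<W\quad\text{for every feasible }\mathbf w.\tag{2}$$

**Feasibility.** The set of heavy agents is deterministic. If there were $b$ of them, giving each a best option would be feasible and would have scaled value at least $b\Lambda=W$. This contradicts (2). Thus both branches are feasible, and there are no heavy agents when $b=1$.

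**Fairness.** Every non-heavy agent has $P_t(y_t)\le\lambda_t$ in every outcome. The simulation is followed with probability $1-\sigma$. By Lemma A.1(b) and (2), the non-heavy agents therefore contribute at most $W/(1-\sigma)$ to $\sum_jU_j(\mathbf w)/U_j(\mathbf x)$. This proves the claim for $b=1$.

If $b>1$, the heavy agents contribute at most $K/\sigma$ by Lemma A.1(c). Finally, $\gamma/(1-\sigma)+1/\sigma=(1+\sqrt\gamma)^2$. ∎

### A.3 Proof of Theorem 3.2

**Restocking and serving are possible.** All pointers are deterministic functions of the instance. So, given $\xi$, the offers shown to $\mathcal A$ form a fixed sequence.

Moving a pointer from $a$ to $a'$ raises the expected stock by $\int_a^{a'}f(\xi)\,d\xi$. Here $f(\xi)\in[0,r]$ is the expected number of copies taken under seed $\xi$, and it is a step function. The expected stock is therefore continuous in the pointer, and restocking is well defined.

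Every expected stock is at most $\delta$. Between arrivals, it equals $\delta$ for each unexhausted type. A stock never exceeds $r$, so such a stock is nonempty with probability at least $\delta/r$. Step 4 can thus be carried out with a fresh coin. The delivered copies are among those taken by $\mathcal A$, so the allocation is feasible.

**Prices stay low.** We show by induction that, initially and after each agent, the exhausted types have offline optimum less than $W$. In particular, $(e,\Lambda)$ is never exhausted, since $b$ copies of it are worth $W$. Hence $\pi$ is defined for the next agent.

We have $\lambda_t\le\Lambda$, because $\pi\le\Lambda$ and $\max_ev_t(e)\ge1$. If $\chi_t>0$, then $\lambda_t\le P_t(y_t)$ by the choice of $\chi_t$. So the expected earning of $\mathcal A$ from the copy delivered to agent $t$ is

$$\pi(e_t)\chi_t=\lambda_ty_t\le\min\{\Lambda,P_t(y_t)\}\,y_t.$$

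Every copy taken is either delivered or in stock. By Lemma A.1(a) and (1), the expected earnings of $\mathcal A$ are at most

$$K(1+\ln(\gamma d\theta\rho))+|E|N\delta\Lambda<\frac{(1-\varepsilon)W}{\alpha}+\frac{\varepsilon W}{\alpha}=\frac W\alpha.$$

Exhausted types are shown under every seed. If their optimum were at least $W$, then $\mathcal A$ would earn at least $W/\alpha$. This completes the induction.

Let $\bar\pi$ be the final prices. For each $e$, either $\bar\pi(e)=\Lambda/N$ or the type $(e,\bar\pi(e)-\Lambda/N)$ is exhausted. With $\bar\pi(\varnothing)=0$, every feasible $\mathbf w$ therefore satisfies

$$\sum_t\bar\pi(w_t)\le W+r\Lambda/N\le(1+\varepsilon)W.$$

**Fairness.** Prices never fall. So an unsaturated agent has $P_t(y_t)v_t(e)\le\lambda_tv_t(e)\le\bar\pi(e)$ for all $e$. By Lemma A.1(b), these agents contribute at most $(1+\varepsilon)K\gamma$ to $\sum_jU_j(\mathbf w)/U_j(\mathbf x)$.

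Any two prices differ by a factor of at most $N$, so $v_t(e_t)\ge\max_ev_t(e)/N$. A saturated agent thus has $y_t\ge\frac{\delta}{rN}\max_ev_t(e)$. By Lemma A.1(c), these agents contribute at most $KrN/\delta$. Adding the two bounds and dividing by $K$ proves the theorem. ∎

## B Section 4 Proofs

### B.1 Proof of Theorem 4.1

Let $\mathcal B$ be the given algorithm. We build a player for the offer game.

**Parameters.** Put $\varepsilon=1/q$ and

$$g=\min\Big\{d,\Big\lfloor\frac{K}{2q^4L^2}\Big\rfloor\Big\},\qquad D=\ln\frac{g\theta}{q^2\rho}.$$

Since $K\ge d$, we have $g\ge d/(4q^4L^2)$, and so $D\ge L-\ln(4q^6L^2\rho)$. It suffices to prove $\beta\ge(1-\varepsilon)^6\kappa(\mathcal F)D$, and we may assume $D>0$. Define

$$S=\lceil qD\rceil,\qquad G=qgS,\qquad W=\frac{\beta K}{(1-\varepsilon)^3},\qquad u_\ell=\frac{q^2r}{W}(1+\varepsilon)^{\ell-1}.$$

Since $D\le L-2\ln q$, we have $S\le qL$. Hence

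$$2SG\le2q^3gL^2\le\varepsilon K.\tag{3}$$

**Encoding an offer.** The player has target $W$. It ignores offers with $p<\varepsilon W/r$, and it treats prices above $W/b$ as equal to $W/b$. If the original optimum is at least $W$, then the modified optimum $W'$ is at least $(1-\varepsilon)W$. Indeed, if some price is lowered, then $b$ copies of that offer are worth $W$. Otherwise, the ignored offers account for at most $\varepsilon W$.

For a modified price $p$ and a level $\ell\in[S]$, we have $q\le pu_\ell\le q^2\rho\exp(D)=g\theta$. If $\lceil pu_\ell\rceil\le g$, set $(s,v)=(\lceil pu_\ell\rceil,1)$. Otherwise set $(s,v)=(g,pu_\ell/g)$. In both cases,

$$1\le s\le g\le d,\qquad v\in[1,\theta],\qquad pu_\ell\le sv\le(1+\varepsilon)pu_\ell.\tag{4}$$

**The player.** The player starts at level $1$ with all groups *active*. At level $\ell$, a group is *poor* if it is active and its expected utility under $\mathcal B$, on the agents sent so far, is at most $u_\ell$.

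On an offer $(e,p)$, the player sends a batch of agents to $\mathcal B$, one at a time. The batch contains $r$ agents for each $s$-element set of active groups. Each of them has that set as its labels and is single-minded for $e$ with value $v$. Whenever $\mathcal B$ gives $e$ to one of these agents, the player takes a copy of $e$. This is feasible because $\mathcal B$ is.

The level *ends* as soon as at most $2G$ groups are poor. This is checked when the level begins and after every agent. If any agent was sent during the level, then at least $G$ groups are still poor when it ends, since the last agent affected at most $g\le G$ groups. In that case, the player retires a set $C_\ell$ of exactly $G$ poor groups, which cease to be active.

When a level ends, the player abandons the current batch and processes the same offer afresh at the next level. After level $S$ ends, it stops. All these decisions depend only on expectations. So a fixed offer sequence produces a fixed finite instance for $\mathcal B$.

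**Claim 1.** *If the offers have optimum at least $W$, then all $S$ levels end.*

*Proof.* Suppose the offers run out during an unfinished level $\ell^*\le S$. More than $2G$ groups are poor at that time, and we let $C_{\ell^*}$ consist of $G$ of them. Let $\mathbf x$ be the allocation of $\mathcal B$ on the agents sent. The sets $C_\ell$ are disjoint. Retired groups occur in no later label set, so

$$U_j(\mathbf x)\le u_\ell\quad\text{for all }j\in C_\ell.\tag{5}$$

Assign each modified offer to the level of its last batch, which was sent in full. For such a level $\ell$, the set $C_\ell$ is defined, and its groups were active throughout that batch.

Fix an optimal solution for the modified offers. Let $W_\ell$ be its earnings from the offers assigned to level $\ell$, so that $\sum_\ell W_\ell=W'$. Put $n_\ell=\lfloor GW_\ell/W'\rfloor$. For each level with $n_\ell\ge g$, choose $C'_\ell\subseteq C_\ell$ of size $n_\ell$. Let $C$ be the union of these sets. Rounding down and omitting levels loses less than $g$ per level, so

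$$|C|\ge G-Sg=(1-\varepsilon)G.$$

We now define a random allocation $\mathbf w$. Consider an offer assigned to a level with $n_\ell\ge g$, and suppose the optimal solution takes $k\le r$ copies of it. Choose a uniformly random $s$-element subset of $C'_\ell$. Serve $k$ of the $r$ agents in the offer's last batch that have this label set. Doing this for all such offers gives a feasible allocation, by downward closure.

By (4), each of these copies gives a group $j\in C'_\ell$ expected utility $sv/n_\ell\ge pu_\ell/n_\ell$. Hence $U_j(\mathbf w)\ge W_\ell u_\ell/n_\ell\ge W'u_\ell/G$. Together with (5), this gives

$$\frac{|C|}{K}U_j(\mathbf w)\ge\frac{(1-\varepsilon)^2W}{K}\,u_\ell>\beta u_\ell\ge\beta U_j(\mathbf x).$$

This holds for every $j\in C$, so $\mathbf x$ is not in the $\beta$-core, a contradiction. ∎

**Claim 2.** *If all $S$ levels end, then the player earns at least $(1-\varepsilon)^3KD$ in expectation.*

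*Proof.* Let $T_\ell$ be the sum of the expected utilities of all groups when level $\ell$ ends, with $T_0=0$. At that moment, at most $(\ell-1)G$ groups were retired earlier and at most $2G$ are poor. All other groups have utility above $u_\ell$. By (3), $T_\ell\ge(1-\varepsilon)Ku_\ell$.

An agent served at level $\ell$ adds $sv$ to the sum of utilities. By (4), the player earns at least $sv/((1+\varepsilon)u_\ell)$ from it. Summing by parts, the expected earnings are at least

$$\frac1{1+\varepsilon}\sum_{\ell=1}^S\frac{T_\ell-T_{\ell-1}}{u_\ell}\ge\frac1{1+\varepsilon}\sum_{\ell=1}^ST_\ell\Big(\frac1{u_\ell}-\frac1{u_{\ell+1}}\Big)\ge\frac{(1-\varepsilon)K\,\varepsilon S}{(1+\varepsilon)^2}.$$

The claim follows from $\varepsilon S\ge D$ and $1/(1+\varepsilon)\ge1-\varepsilon$. ∎

The two claims give

$$\kappa(\mathcal F)\le\frac{W}{(1-\varepsilon)^3KD}=\frac{\beta}{(1-\varepsilon)^6D},$$

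which proves the theorem. ∎

### B.2 Proof of Theorem 4.2

The upper bounds below hold for proportional fairness, and the lower bounds hold for the core. Each therefore applies to both notions.

(i) Theorem 3.2 gives $\limsup\beta^*/L\le\alpha(1+\varepsilon)/(1-\varepsilon)$ for all $\alpha>\kappa(\mathcal F)$ and $\varepsilon\in(0,1)$. Theorem 4.1 gives $\liminf\beta^*/L\ge(1-1/q)^6\kappa(\mathcal F)$ for every fixed $q$. Let $\alpha\to\kappa(\mathcal F)$, $\varepsilon\to0$ and $q\to\infty$.

(ii) Here $b=1$ and $\rho=r$. An option can be taken only once, so an offer is the same as a single-minded agent. Theorem 3.1 therefore gives $\beta^*\le\Gamma(\kappa)$. Since $\kappa\le r$, this is at most $\kappa\cdot(L+O(\log r+\log L))$. For the lower bound, apply Theorem 4.1 with $q=\lceil L\rceil\le2L$, and use $(1-1/q)^6\ge1-6/L$. ∎

## C Section 5 Proofs

### C.1 Proof of Theorem 5.1

**Part (i), upper bound.** Consider a matroid of rank $m$. Let $a=1/(m\ln m)$ and $Z=1+\ln(1/a)$. Draw a threshold $\tau$ with mass $1/Z$ at $a$ and density $1/(Zx)$ on $(a,1]$. Take every offer with price at least $\tau$ that preserves independence.

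Let $R(x)$ be the rank of the options offered at price at least $x$. The player earns at least $\tau R(\tau)$. The integral $\int_0^1R$ equals the optimum with prices capped at $1$, so it is at least $1$ whenever the optimum is. The expected earnings are thus at least $\frac1Z\int_a^1R\ge(1-ma)/Z$. This gives $\kappa\le\ln m+O(\log\log m)$.

For separate resources, treat the $B$ copies of each resource as one element of a free matroid.

**Part (i), lower bound.** A basis of a matroid forms $m$ separate resources with $B=1$, so it suffices to treat separate resources. Since $\kappa\ge1$, we may assume that $m$ is large.

Let $M=\lfloor m/\ln m\rfloor$. For each resource $i$ in turn, offer the prices $1,2,\dots,V_i$. The $V_i\in[M]$ are independent, with $\Pr[V_i\ge k]=1/k$. A copy that the player plans to take at price $k$ earns $k\cdot\frac1k=1$ in expectation. So every player earns at most $mB$ in expectation.

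The optimum is $B\sum_iV_i$. We have $\mathbb EV_i=H_M$, the harmonic number, and $\mathbb EV_i^2\le2M$. By Chebyshev's inequality, the optimum is at least $mB(H_M-1)$ with probability at least $1-2/\ln m$. Using this value as the target gives

$$\kappa\ge(1-2/\ln m)(H_M-1)=\ln m-O(\log\log m).$$

**Parts (ii) and (iii), upper bounds.** By Theorem 3.1, it suffices to give target algorithms with $\alpha=O(\log m)$ and $\alpha=O_B(m^{1/(B+1)})$, respectively. For matroids, this was done above.

For auctions, fix $h\in[1,m]$. Call an agent *large* if its best value is at least $1/(Bh)$, and *small* otherwise. With probability $1/2$, give best bundles to the first $B$ large agents and serve nobody else. This earns at least $1/(2h)$ if the large agents contribute at least $1/2$ to the optimum.

Otherwise, the small agents have an allocation $(O_t)$ of value at least $1/2$. With the remaining probability, we post item prices to the small agents only. Each takes an available bundle, possibly empty, that maximizes value minus price. Welfare is then revenue plus surplus.

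*XOS valuations.* Take $h=1$. There are numbers $\omega_{t,i}\in[0,1/B)$ such that $v_t(A)\ge\sum_{i\in A}\omega_{t,i}$ for all $A\subseteq O_t$, with equality for $A=O_t$. Post a uniform price $p$, and let $n_p$ count the pairs $(t,i)$ with $i\in O_t$ and $\omega_{t,i}\ge2p$.

A sold-out item occurs in at most $B$ such pairs and yields revenue $Bp$. Each remaining pair adds at least $p$ to the surplus available to its agent. So the welfare is at least $pn_p$.

Pairs with $\omega_{t,i}<1/(4mB)$ have total value at most $1/4$. For every other pair, the interval $(\omega_{t,i}/4,\omega_{t,i}/2]$ contains a power of two in $[1/(16mB),1/B]$. Hence $\sum_ppn_p\ge1/16$, where $p$ ranges over these $O(\log m)$ powers. Choosing one of them uniformly gives $\alpha=O(\log m)$.

*Arbitrary valuations.* After $k$ sales of an item, price it at $\mu^k/(4mB)$, where $\mu=(4m/h)^{1/B}$. A sold-out item costs $1/(Bh)$, so no small agent would want it. If $Q$ is the revenue, then the final prices sum to $1/(4B)+(\mu-1)Q$. Comparing each agent's choice with $O_t$ shows that the surplus is at least $1/4-B(\mu-1)Q$.

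The welfare is therefore at least $1/(4\max\{1,B(\mu-1)\})$, and $\alpha=O(h+B(\mu-1))$. Take $h=1$ when $B\ge\ln m$, and $h=m^{1/(B+1)}$ for fixed $B$.

**Part (ii), lower bound.** Each setting contains $m$ separate resources with single-minded agents. For a matroid, use a basis. For an auction, use the valuations $v\cdot\mathbf 1\{i\in A\}$ and discard all assigned items other than $i$.

Let $c$ be large. If $L\ge c\ln m$, then Theorem 4.1 with $q=2$ and $\rho=m$ gives

$$\beta^*\ge\frac{\kappa}{64}\big(L-\ln(256L^2m)\big)\ge\frac{\kappa L}{128},\tag{6}$$

and $\kappa=\Omega(\log m)$ by part (i) and $\kappa\ge1$. If $L<c\ln m$, then Theorem 5.2 and $\beta^*\ge1$ give $\beta^*=\Omega(\log^2m)$. In both cases, $\beta^*=\Omega(\log m\cdot\log(md\theta))$.

**Part (iii), lower bound.** Auctions have $\rho=m$, so (6) applies. It suffices to show that $\kappa=\Omega_B(m^{1/(B+1)})$. Present offers $1,\dots,2k$ at price $1$, in $k$ consecutive pairs. In each pair, an independent fair coin marks one offer as *bad*.

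There is a private item for each offer, and an item for each $(B+1)$-subset $X\subseteq[2k]$. Item $X$ belongs to the bundles of all members of $X$ except the last. It also belongs to the bundle of the last member if all other members are bad and lie in earlier pairs. With $m$ items and $m$ large, we can take $k=\Omega_B(m^{1/(B+1)})$.

Each item lies in at most $B$ good bundles, so the optimum is at least $k$. A player who holds $B$ distinct bad offers can take nothing from later pairs. The coin of a pair is independent of everything seen up to the end of that pair. So each pair from which the player takes something yields a new bad offer with probability at least $1/2$.

The expected number of such pairs is therefore at most $2B$, and each yields at most $2B$ copies. Hence $\kappa\ge k/(4B^2)$. ∎

### C.2 Proof of Theorem 5.2

Form $n$ disjoint cohorts of $\lfloor K/n\rfloor$ groups each. The instance has $n$ rounds with $n$ phases each. Round $i$ starts with a fresh set $A_{i,1}$ of $2^{n+i}$ resources, so fewer than $2^{2n+1}$ resources are used in total. Phase $\ell$ of round $i$ has three steps:

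1. Every active group of cohort $\ell$ sends $B$ unit-value agents for each resource in $A_{i,\ell}$.
2. The active group of this cohort with the least expected utility is retired.
3. The half of $A_{i,\ell}$ with the largest expected usage becomes $A_{i,\ell+1}$.

These choices depend only on expectations, so they define a fixed instance.

Let $a_{i,\ell}B|A_{i,\ell}|$ be the expected number of agents who receive their requested resource in this phase. By step 3 and induction, the average expected usage on $A_{i,\ell}$ after the phase is at least $B(a_{i,1}+\dots+a_{i,\ell})$. Hence $\sum_\ell a_{i,\ell}\le1$.

Put $\bar a_{i,\ell}=\sum_{i'\le i}2^{i'-i}a_{i',\ell}$, so that $\sum_\ell\bar a_{i,\ell}\le2$. After phase $\ell$ of round $i$, cohort $\ell$ has total expected utility $\bar a_{i,\ell}B|A_{i,\ell}|$. At least $K/n-n\ge K/(2n)$ of its groups were active in that phase. So the retired group ends with utility at most $(2n/K)\,\bar a_{i,\ell}B|A_{i,\ell}|$.

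Let $\mathbf w$ give that group all units of the resources in $A_{i,\ell}\setminus A_{i,\ell+1}$. These sets are pairwise disjoint, so $\mathbf w$ is feasible. The group receives $B|A_{i,\ell}|/2$, and its utility ratio is at least $K/(4n\bar a_{i,\ell})$. By the Cauchy–Schwarz inequality,

$$\frac1K\sum_j\frac{U_j(\mathbf w)}{U_j(\mathbf x)}\ge\sum_{i=1}^n\frac1{4n}\sum_{\ell=1}^n\frac1{\bar a_{i,\ell}}\ge n\cdot\frac1{4n}\cdot\frac{n^2}{2}=\frac{n^2}{8}.\qquad\blacksquare$$
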